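# Relaxed Fair Regression without Duality: One Exchange Argument for All Transport Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing violations of demographic parity lets a regression method trade accuracy against fairness. Generali Lince, Divol, Flamary, Gaucher and Loiseau showed that, for the squared Wasserstein and Total Variation penalties, the best predictor is given by two optimal transport maps, even when the sensitive attribute is unobserved. Their proof differentiates the Kantorovich potentials of an auxiliary problem, separately for each penalty. We give a short proof that uses neither potentials nor an auxiliary problem. Exchanging two predictions shows that an optimal plan keeps individuals with the same group probabilities in order, and this alone makes the plan deterministic. The same proof gives uniqueness and covers every nonnegative lower semicontinuous penalty cost that vanishes on the diagonal.

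## 1 Introduction

Demographic Parity (DP) asks that a prediction have the same law in each group defined by a sensitive attribute. Since this can cost much accuracy, the constraint is often replaced by a penalty. The predictor may be allowed to read the attribute (the *aware* setting) or not (the *unaware* setting). In both cases the penalized problem has a natural relaxation over transport plans, which correspond to randomized predictors. The main difficulty is to show that the optimal plans do not randomize.

**Related works.** In the aware setting, exact DP leads to a Wasserstein barycenter on the line [3, 10], and relaxed versions are studied in [4, 14]. For the unaware setting, Divol and Gaucher [5] turned exact DP into an optimal transport (OT) problem from the plane to the line, and obtained optimal maps by Kantorovich duality. Generali Lince et al. [8, Theorem 1] extended this to the $\mathcal W_2^2$ and TV penalties. Theirs is the theorem we reprove, and the only earlier proof of it known to us.

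Our tools are classical. The exchange inequality is the two-point case of cyclical monotonicity [7]. On the line, it is the standard way to show that optimal plans from an atomless measure are maps [12, Chapter 2], and our key lemma is a version of that argument with a parameter. Maps are built fiber by fiber for other costs in [6], and through their sublevel sets, under a nestedness condition, in [2]. Proving uniqueness by averaging two optimal plans is also standard; see for instance [11]. What we add is the observation that these tools suffice once they are applied to the accuracy term alone, with the output laws held fixed.

**Outline and contributions.**

- **A short proof.** Section 2.2 states the theorem of [8], and Appendix A proves it. Beyond basic measure theory, the proof quotes only Prokhorov's theorem and the portmanteau inequality.
- **No case distinction.** The formula for the penalty is never used. The theorem therefore extends to general transport penalties, a direction raised in [8], and includes exact DP.
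- **Closed forms as a consequence.** In [8], the theorem is derived from explicit formulas for the two penalties. Section 2.3 derives the formulas from the theorem.

**Notation.** We write $\mathcal P(\Omega)$ for the Borel probability measures on $\Omega$, $T_\#\mu$ for a pushforward, and $\Pi(\mu,\nu)$ for the couplings (or plans) of $\mu$ and $\nu$. For a cost $c$, let $\mathrm{OT}_c(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,\mathrm d\gamma$. The costs $c_2(y,y')=(y-y')^2$ and $c_0(y,y')=\mathbf 1_{\{y\ne y'\}}$ give $\mathcal W_2^2$ and TV. We set $a_\pm=\max(\pm a,0)$, $\mathbb R^*=\mathbb R\setminus\{0\}$ and $\mathcal Z=\mathbb R\times\mathbb R^*$. Points of $\mathcal Z$ are written $z=(h,d)$.

## 2 Deterministic solutions for aware and unaware relaxed fair regression

Let $X$ be a feature with law $\chi$, let $S\in\{+,-\}$ be a sensitive attribute with $p^\pm=\mathbb P(S=\pm)>0$, and let $Y$ be a real response with $\mathbb E[Y^2]<\infty$. Write $\eta(x)=\mathbb E[Y\mid X=x]$, and let $\chi^\pm$ be the law of $X$ given $S=\pm$. A predictor is a measurable real function of $X$. The aware setting is the case where $X$ contains $S$, so it needs no separate treatment.

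### 2.1 Existing formulation

The following objects come from [5, 8]. By Bayes' rule, the density of $\chi^+-\chi^-$ with respect to $\chi$ is

$$\Delta(x)=\frac{\mathbb P(S=+\mid X=x)}{p^+}-\frac{\mathbb P(S=-\mid X=x)}{p^-},\qquad |\Delta|\le K:=\frac1{\min(p^+,p^-)}.$$

Let $m=\int\Delta_+\,\mathrm d\chi=\int\Delta_-\,\mathrm d\chi$ be the common mass of the two Jordan parts of $\chi^+-\chi^-$. We assume $m>0$, since otherwise every predictor satisfies DP. The normalized Jordan parts and their images in $\mathcal Z$ are

$$\sigma^\pm=\frac{\Delta_\pm}{m}\,\chi,\qquad \mu^\pm=(\eta,\Delta)_\#\sigma^\pm .$$

Fix $\lambda>0$ and a penalty $\mathcal D=\mathrm{OT}_{c_{\mathcal D}}$. Relaxed fair regression is the minimization, over predictors $f$, of

$$\mathcal R(f)=\mathbb E\big[(f(X)-\eta(X))^2\big]+\lambda m\,\mathcal D(f_\#\sigma^+,f_\#\sigma^-).$$

With the cost $c_u(z,y)=(h-y)^2/|d|$, which is continuous on $\mathcal Z\times\mathbb R$, the associated transport problem is

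$$V=\inf_{\nu^+,\nu^-\in\mathcal P(\mathbb R)}\Big\{\mathrm{OT}_{c_u}(\mu^+,\nu^+)+\mathrm{OT}_{c_u}(\mu^-,\nu^-)+\lambda\,\mathcal D(\nu^+,\nu^-)\Big\}.\tag{P}$$

We make the same assumption as [8].

**Assumption 1.** For every Borel function $F:\mathbb R^*\to\mathbb R$, the graph $\{(F(d),d):d\ne0\}$ is null for $\mu^+$ and for $\mu^-$.

### 2.2 Optimal transport maps for relaxed fairness

**Theorem 1.** *Let $c_{\mathcal D}:\mathbb R^2\to[0,\infty]$ be lower semicontinuous and zero on the diagonal, and suppose that Assumption 1 holds.*

*(i) Problem (P) has a unique minimizer $(\nu^+,\nu^-)$, and there are Borel maps $T^\pm:\mathcal Z\to\mathbb R$ such that*

$$T^\pm_\#\mu^\pm=\nu^\pm,\qquad \int c_u(z,T^\pm(z))\,\mathrm d\mu^\pm(z)=\mathrm{OT}_{c_u}(\mu^\pm,\nu^\pm).$$

*(ii) The minimum of $\mathcal R$ is $mV$. Up to $\chi$-null sets, its only minimizer is*

$$f^*(x)=\begin{cases}T^+(\eta(x),\Delta(x))&\text{if }\Delta(x)>0,\\ T^-(\eta(x),\Delta(x))&\text{if }\Delta(x)<0,\\ \eta(x)&\text{if }\Delta(x)=0.\end{cases}$$

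The cost $c_2$ is continuous and $c_0$ is the indicator of an open set, so both qualify. These two cases give [8, Theorem 1]. (For $\lambda=0$, one simply takes $T^\pm(h,d)=h$.) The cost equal to $+\infty$ off the diagonal imposes $f_\#\sigma^+=f_\#\sigma^-$, which is the exact DP problem of [5].

The idea of the proof is as follows. The penalty sees only the output laws, so it is unchanged when two individuals on the same side of $\{\Delta=0\}$ exchange predictions. At an optimum, no such exchange can improve accuracy. Hence, for each fixed $d$, the prediction is nondecreasing in $h$. The individuals predicted below a level $q$ are then separated from the others by a graph $h=F_q(d)$. Graphs carry no mass, so $(h,d)$ almost surely determines on which side of each rational $q$ the prediction falls. It therefore determines the prediction.

Table 1 compares the two proofs.

| Step | Proof in [8] | Proof here |
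|---|---|---|
| From predictors to plans | Change of measure | The same (A.1) |
| Existence | Auxiliary OT problem on $\mathcal Z\times\mathcal Z$, existence of optimal plans, gluing, measurable selection | Compactness (A.2) |
| Maps for $\mathcal W_2^2$ | Explicit auxiliary cost, dual attainment, adaptation of the differentiability lemma of [5] | One exchange (A.3) |
| Maps for TV | A second auxiliary cost, dual attainment, splitting of the potential into two branches, the lemma of [5] | Already covered |

*Table 1: Ingredients of the two proofs.*

### 2.3 Closed forms for the two penalties

The next result recovers the formulas of [8, Propositions 1 and 2] as almost-everywhere identities. It is not used in the proof of Theorem 1. For $z_i=(h_i,d_i)\in\mathcal Z$, put $\delta=h_1-h_2$ and $a=|d_1|+|d_2|$. Define functions $C$ and $r$ of $(z_1,z_2)$ by

$$\begin{aligned}
C&=\frac{\lambda\delta^2}{1+\lambda a}, & r&=\frac{\lambda\delta}{1+\lambda a} &&\text{if }c_{\mathcal D}=c_2,\\
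C&=\min\Big(\lambda,\frac{\delta^2}{a}\Big), & r&=\frac{\delta}{a}\,\mathbf 1_{\{\delta^2\le\lambda a\}} &&\text{if }c_{\mathcal D}=c_0.
\end{aligned}$$

**Proposition 1.** *Under Assumption 1, for either penalty, $V=\min_{\pi\in\Pi(\mu^+,\mu^-)}\int C\,\mathrm d\pi$. For every minimizer $\pi$ and $\pi$-almost every $(z_1,z_2)$,*

$$T^+(z_1)=h_1-|d_1|\,r,\qquad T^-(z_2)=h_2+|d_2|\,r .$$

The proof is in Appendix B.

## 3 Limitations and perspectives

The exchange argument relies on the order of the real line, so it does not apply as written to vector-valued predictions. Like [8], we treat two groups and work at the population level. For general penalties we obtain existence and uniqueness of the maps, but no closed form. A quantitative version of the exchange inequality might help to control the effect of estimating $\eta$ and $\Delta$.

## Appendix A. Proof of the main theorem

**Notation for the proofs.** An *admissible pair* is a pair $\gamma=(\gamma^+,\gamma^-)$ of probability measures on $\mathcal Z\times\mathbb R$ with first marginals $\mu^+$ and $\mu^-$. Writing $\nu^+,\nu^-$ for its second marginals, set

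$$J(\gamma)=\int c_u\,\mathrm d\gamma^++\int c_u\,\mathrm d\gamma^-+\lambda\,\mathcal D(\nu^+,\nu^-).$$

By the definition of $\mathrm{OT}_{c_u}$, we have $V=\inf J$.

We use two textbook facts about probability measures on a Polish space [1, 9]. They apply to $\mathcal Z\times\mathbb R$, which is open in $\mathbb R^3$.

- *Prokhorov's theorem.* A tight sequence has a weakly convergent subsequence.
- *Portmanteau inequality.* If $\rho_n\to\rho$ weakly and $\varphi$ is lower semicontinuous with values in $[0,\infty]$, then $\int\varphi\,\mathrm d\rho\le\liminf_n\int\varphi\,\mathrm d\rho_n$.

### A.1 From predictors to plans

This step is the change of measure used in [5, 8]. A predictor $f$ defines an admissible pair $\gamma_f$ by $\gamma_f^\pm=(\eta,\Delta,f)_\#\sigma^\pm$, with second marginals $f_\#\sigma^\pm$. Since $m\sigma^\pm=|\Delta|\mathbf 1_{\{\pm\Delta>0\}}\chi$, we have $m\int c_u\,\mathrm d\gamma_f^\pm=\int_{\{\pm\Delta>0\}}(f-\eta)^2\,\mathrm d\chi$. Therefore

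$$\mathcal R(f)=m\,J(\gamma_f)+\int_{\{\Delta=0\}}(f-\eta)^2\,\mathrm d\chi.\tag{1}$$

Taking $f=0$ gives $mV\le\mathbb E[\eta(X)^2]<\infty$.

### A.2 Existence of optimal plans

**Lemma 1.** *Every minimizing sequence $(\gamma_n)$ for $J$ has a subsequence converging weakly to a minimizer.*

*Proof.* We may assume $J(\gamma_n)\le V+1$. Since $|d|\le K$ almost surely, $y^2\le2h^2+2Kc_u(z,y)$ almost surely. Hence

$$\int y^2\,\mathrm d\nu_n^\pm\le \frac{2K}{m}\,\mathbb E[\eta(X)^2]+2K(V+1),$$

and the sequences $(\nu_n^\pm)$ are tight. Choose $\kappa_n\in\Pi(\nu_n^+,\nu_n^-)$ with $\int c_{\mathcal D}\,\mathrm d\kappa_n\le\mathcal D(\nu_n^+,\nu_n^-)+1/n$.

The sequences $(\gamma_n^+)$, $(\gamma_n^-)$ and $(\kappa_n)$ have tight marginals, so they are tight. Along a subsequence they converge weakly to some $\gamma^+$, $\gamma^-$ and $\kappa$. Marginals pass to the limit, so $\gamma$ is admissible and $\kappa$ couples its second marginals. By the portmanteau inequality,

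$$J(\gamma)\le\int c_u\,\mathrm d\gamma^++\int c_u\,\mathrm d\gamma^-+\lambda\int c_{\mathcal D}\,\mathrm d\kappa\le V.\tag{2}$$

Thus $\gamma$ is a minimizer. $\square$

### A.3 Optimal plans are deterministic

**Lemma 2.** *Let $\mu\in\{\mu^+,\mu^-\}$ and $\nu\in\mathcal P(\mathbb R)$, and let $\rho\in\Pi(\mu,\nu)$ satisfy $\int c_u\,\mathrm d\rho=\mathrm{OT}_{c_u}(\mu,\nu)<\infty$. Under Assumption 1, $\rho=(\mathrm{id},T)_\#\mu$ for a Borel map $T:\mathcal Z\to\mathbb R$.*

*Proof.* **Exchange.** The gain from exchanging two predictions is the continuous function

$$g(z,y;z',y')=c_u(z,y)+c_u(z',y')-c_u(z,y')-c_u(z',y).$$

Draw $(z,y)$ and $(z',y')$ independently from $\rho$, and exchange $y$ with $y'$ whenever $g>0$. This leaves $z$, $z'$ and the unordered pair $\{y,y'\}$ unchanged. So the average of the laws of the two resulting points lies in $\Pi(\mu,\nu)$, and its cost is $\int c_u\,\mathrm d\rho-\frac12\mathbb E[g_+]$. Optimality forces $g\le0$ almost surely. By continuity, $g\le0$ on $\Gamma\times\Gamma$, where $\Gamma$ is the support of $\rho$ in $\mathcal Z\times\mathbb R$.

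When $d=d'$, we have $g=-2(h-h')(y-y')/|d|$. Hence

$$(h,d,y),\,(h',d,y')\in\Gamma\ \text{ and }\ y'<y\quad\Longrightarrow\quad h'\le h.\tag{3}$$

**Thresholds.** For $q\in\mathbb Q$ and $d\ne0$, with $\sup\emptyset=-\infty$, let

$$F_q(d)=\sup\{h':\ (h',d,y')\in\Gamma\text{ for some }y'<q\}\in[-\infty,\infty].$$

This function is Borel, because $\{F_q>t\}$ is the projection on the $d$-axis of the $\sigma$-compact set $\Gamma\cap\{h>t,\ y<q\}$. Apply Assumption 1 to each $F_q$, with infinite values replaced by $0$. It follows that $\rho$-almost every $(h,d,y)$ lies in $\Gamma$ and satisfies $h\ne F_q(d)$ for all $q\in\mathbb Q$.

Fix such a point. If $y<q$, then $h\le F_q(d)$ by definition, and so $h<F_q(d)$. If $y\ge q$, then $F_q(d)\le h$ by (3). Thus $y<q$ exactly when $h<F_q(d)$, which gives

$$y=\inf\{q\in\mathbb Q:\ h<F_q(d)\}.$$

The right-hand side is a Borel function of $(h,d)$. Replacing its infinite values by $0$ yields $T$. $\square$

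### A.4 Proof of Theorem 1

**Maps.** By Lemma 1, $J$ has a minimizer. Let $\gamma$ be any minimizer, with second marginals $\nu^\pm$. Replacing $\gamma^+$ or $\gamma^-$ by a plan with the same marginals does not affect the other two terms of $J$. Hence $\int c_u\,\mathrm d\gamma^\pm=\mathrm{OT}_{c_u}(\mu^\pm,\nu^\pm)<\infty$. It follows that $(\nu^+,\nu^-)$ solves (P), and Lemma 2 gives $\gamma^\pm=(\mathrm{id},T^\pm)_\#\mu^\pm$. This is the existence part of (i).

**The predictor.** Since $\sigma^\pm$ is concentrated on $\{\pm\Delta>0\}$, we have $\gamma_{f^*}=\gamma$. By (1), $\mathcal R(f^*)=mV\le\mathcal R(f)$ for every predictor $f$.

**Uniqueness.** An average of couplings is a coupling of the averaged marginals, so $\mathcal D$ and $J$ are convex. If $\tilde\gamma$ also minimizes $J$, then so does $(\gamma+\tilde\gamma)/2$. By the first step, $(\gamma^\pm+\tilde\gamma^\pm)/2$ is concentrated on the graph of a map $\mathcal Z\to\mathbb R$. The plans $\gamma^\pm$ and $\tilde\gamma^\pm$ are both concentrated on that graph and have the same first marginal, so they are equal. Thus $\gamma$ is the only minimizer of $J$.

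Any solution of (P) is the pair of second marginals of all terms of some minimizing sequence for $J$. By Lemma 1, it equals $(\nu^+,\nu^-)$.

Finally, if $\mathcal R(f)=mV$, then (1) forces $f=\eta$ $\chi$-almost everywhere on $\{\Delta=0\}$, and $\gamma_f=\gamma$. The latter says that $f=T^\pm(\eta,\Delta)$ holds $\sigma^\pm$-almost everywhere, that is, $\chi$-almost everywhere on $\{\pm\Delta>0\}$. $\square$

## Appendix B. Proof of the closed forms

*Proof of Proposition 1.* The pointwise minimization and the gluing step follow [8]. Uniqueness then takes the place of duality.

**Pointwise minimization.** Fix $z_1,z_2$ and let

$$\Phi(y_1,y_2)=c_u(z_1,y_1)+c_u(z_2,y_2)+\lambda c_{\mathcal D}(y_1,y_2).$$

Given the gap $u=y_1-y_2$, the Cauchy–Schwarz inequality bounds the sum of the first two terms below by $(\delta-u)^2/a$. Equality holds at $y_1=h_1-|d_1|(\delta-u)/a$ and $y_2=h_2+|d_2|(\delta-u)/a$.

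It remains to minimize $(\delta-u)^2/a+\lambda c_{\mathcal D}(u,0)$ over $u$. For $c_2$, the minimum is attained at $u=\delta/(1+\lambda a)$. For $c_0$, it is attained at $u=0$ if $\delta^2\le\lambda a$, and at $u=\delta$ otherwise. In both cases $\min\Phi=C$, attained at

$$(t^+,t^-)=(h_1-|d_1|r,\ h_2+|d_2|r).$$

**Equality of the values.** For $(z_1,z_2)\sim\pi\in\Pi(\mu^+,\mu^-)$, let $\gamma_\pi$ be the admissible pair formed by the laws of $(z_1,t^+)$ and $(z_2,t^-)$. The law of $(t^+,t^-)$ couples its second marginals, so

$$V\le J(\gamma_\pi)\le\int C\,\mathrm d\pi.\tag{4}$$

The gluing lemma [13, Chapter 1] states that, for Polish spaces, two laws on $E_1\times E_2$ and $E_2\times E_3$ with the same marginal on $E_2$ are marginals of one law on $E_1\times E_2\times E_3$. Apply it twice to the measures $\gamma^+,\kappa,\gamma^-$ of (2). This gives a random vector $(z_1,y_1,y_2,z_2)$ with $\mathbb E[C]\le\mathbb E[\Phi]\le V$. Together with (4), this shows $\min_\pi\int C\,\mathrm d\pi=V$.

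**Conclusion.** If $\pi$ attains this minimum, then $\gamma_\pi$ minimizes $J$ by (4). By Section A.4, $\gamma_\pi^\pm=(\mathrm{id},T^\pm)_\#\mu^\pm$. Hence $t^+=T^+(z_1)$ and $t^-=T^-(z_2)$ for $\pi$-almost every $(z_1,z_2)$. $\square$
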